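# Differentially Private Empirical Risk Minimization under the Restricted Secant Inequality: Where the Strongly Convex Rate Ends

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask at which of the standard relaxations of strong convexity differentially private Empirical Risk Minimization (ERM) becomes harder. The strongly convex rate survives under weak strong convexity and fails at the next relaxation, the Restricted Secant Inequality (RSI), even when the minimizer is unique. With polynomial gradient complexity, the optimal utility under RSI is worse by the condition number $\kappa$, up to constants. With unbounded gradient complexity, it is worse by $\min\{\kappa,\sqrt{p/\ln(1/\delta)}\}$, up to a factor $\ln\kappa$. For ill-conditioned problems the excess risk therefore grows as $p^{3/2}/(n\epsilon)^2$. This last lower bound holds for all algorithms when $n$ is sufficiently large, and from $n=\tilde O(p/\epsilon)$ on for algorithms that see the data only through the empirical risk. Finally, when every individual loss is smooth and $n$ is large, the strongly convex rate can be recovered, but this can require exponentially many gradients.

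## 1 Introduction

Models are often fitted to records that must stay confidential, and differential privacy [8] is the standard way to protect them. Its cost for ERM is well understood when the loss is convex [4, 7]. Wang, Ye and Xu [21] went beyond convexity by treating the Polyak-Łojasiewicz (PL) condition. They placed it at the end of a chain of implications from [12]:

$$\text{Strong Convexity}\Rightarrow\text{Essential Strong Convexity}\Rightarrow\text{Weak Strong Convexity (WSC)}\Rightarrow\text{RSI}\Rightarrow\text{PL}.$$

Their bound hides the smoothness and curvature parameters, so the whole chain appears to have one rate. We restore these parameters and ask: *at which link does privacy first become more expensive, and by how much?*

**Problem Setting** We are given a dataset $D=(z_1,\dots,z_n)\in\mathcal X^n$, a closed convex set $\mathcal C\subseteq\mathbb R^p$ and a $G$-Lipschitz loss $f$, which need not be convex. The task is to privately minimize

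$$F(x)=F(x,D)=\frac1n\sum_{i=1}^n f(x,z_i)$$

over $\mathcal C$. The utility is the expected excess empirical risk $\mathbb E[F(x^{\rm priv})]-F^*$. Let $L$ be the smoothness of $F$ and let $\mu$ be the constant in the condition that $F$ satisfies. Put

$$\kappa=\frac L\mu,\qquad \Lambda=\ln\frac1\delta,\qquad R=\frac{G\sqrt{p\Lambda}}{\mu n\epsilon}.$$

The *strongly convex rate* is $\mu R^2=G^2p\Lambda/(\mu n^2\epsilon^2)$.

There is good reason to expect this rate under RSI. A unique minimizer has the same sensitivity $2G/(\mu n)$ as under strong convexity, and noisy gradient descent gets within distance $O(R)$ of it. Converting this distance into excess risk loses a factor $\kappa$, but for convex losses that factor is avoidable.

In the first part of this paper, we show that the factor is avoidable under WSC, and that under RSI no private algorithm with polynomial gradient complexity avoids it. In the second part, we remove the limit on gradient complexity. A local search then reduces the factor to about $\sqrt{p/\Lambda}$, and our main result (Theorem 6.3) shows that this is optimal. Its proof constructs star-shaped wells that move while their gradients hardly change, using a graph of large girth. All proofs are in the appendix.

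## 2 Related Work

Output, objective and gradient perturbation for convex losses are studied in [4, 7, 21]. For strongly convex losses, [4] gives the lower bound $\Omega(G^2p/(\mu n^2\epsilon^2))$. For general non-convex losses the rate is of order $p/(n\epsilon)$ [11]. Between these cases, [18] treats the Kurdyka-Łojasiewicz condition and [15] treats quasar-convex losses.

RSI was introduced in [23]. It implies PL with constant $\mu/\kappa$, so the bound of [18] gives $\tilde O(\kappa^3\mu R^2)$. We know of no earlier lower bound under RSI beyond the strongly convex one. Table 1 gives the comparison.

| | Method | Condition | Utility divided by $\mu R^2$ | Gradient Complexity |
|---|---|---|---|---|
| [4] | Gradient Perturbation | Strongly convex | $\tilde O(1)$ | $O(n^2)$ |
| [18] | Gradient Perturbation | RSI, through PL | $\tilde O(\kappa^3)$ | $\mathrm{poly}(n,\kappa)$ |
| **Theorem 4.2** | Gradient Perturbation | WSC | $O(1)$ | $O(n^3)$ |
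| **Theorem 4.3** | Gradient Perturbation | RSI | $O(\kappa)$ | $O(n^3)$ |
| **Theorem 5.1** | Lower bound | RSI, each loss smooth | $\Omega(\kappa)$ | $\mathrm{poly}(n)$ |
| **Theorem 6.2** | Local search | RSI, each loss smooth | $O(1)$ | exponential |
| **Theorem 6.2** | Local search | RSI | $O(\sqrt{p/\Lambda}\,\ln\kappa)$ | exponential |
| **Theorem 6.3** | Lower bound | RSI | $\Omega(\min\{\kappa,\sqrt{p/\Lambda}\})$ | unbounded |

*Table 1: Bounds under $(\epsilon,\delta)$-differential privacy. The theorems state the ranges of the parameters.*

For convex losses, [17] proves polynomial lower bounds on private gradient complexity. Query lower bounds for privately evaluating black-box functions of a dataset appear in [14, 19]. Theorem 5.1 combines the classical hidden-well argument of global optimization with an idea from [9]: a secret held by a few records is useless to a private algorithm that cannot find it unaided.

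Our upper bounds adapt known techniques. These are the step sizes of [13], localization followed by the exponential mechanism [4], and the low sensitivity of gradient differences [1].

The main new ingredient is Lemma 6.4. Its proof borrows the sparsity argument for the Lasso [5] and restricted isometry on trees [3]. The counting step in Theorem 6.3 is a privacy version of the fact that graphs of large girth fail Property A [22]. The passage from graphs to datasets uses a homology cover, a device used in related geometry in [2].

## 3 Preliminaries

**Notations:** $\|\cdot\|$ is the Euclidean norm, $\Pi_{\mathcal C}$ is the projection onto $\mathcal C$, and $t_+=\max\{t,0\}$. The constant $C$ and all constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Throughout, $0<\epsilon\le1$, $0<\delta\le\epsilon^2/64$, $\kappa\ge1$ and $R\le G/\mu$.

**Definition 3.1 (Lipschitz and Smooth Loss).** A differentiable loss is $G$-Lipschitz if $\|\nabla f(x,z)\|\le G$ on $\mathcal C\times\mathcal X$. A function is $L$-smooth if its gradient is $L$-Lipschitz on $\mathcal C$. The loss is *individually smooth* if every $f(\cdot,z)$ is $L$-smooth.

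**Definition 3.2 (WSC and RSI Instances).** Suppose that $f$ is $G$-Lipschitz and $F$ is $L$-smooth. Suppose also that the minimizers of $F$ form a nonempty convex set $X^*$ on which $\nabla F=0$. Let $\bar x$ be the projection of $x$ onto $X^*$. The pair $(f,D)$ is a WSC instance or an RSI instance if, respectively, for all $x\in\mathcal C$,

$$\langle\nabla F(x),x-\bar x\rangle\ge F(x)-F^*+\tfrac\mu2\|x-\bar x\|^2
\qquad\text{or}\qquad
\langle\nabla F(x),x-\bar x\rangle\ge\mu\|x-\bar x\|^2 .$$

**Definition 3.3 (Differential Privacy [8]).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP for a loss $f$ if

$$\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]+\delta$$

for all events $S$ and all $D,D'$ that differ in one entry. Unless stated otherwise, this is required for every $G$-Lipschitz loss.

**Definition 3.4 (Access to the Loss).** An algorithm knows $D$, $\mathcal C$ and the numerical parameters. It has *gradient complexity* $Q$ if it accesses $f$ through at most $Q$ adaptive evaluations of $(f(x,z),\nabla f(x,z))$, at any points of $\mathcal C\times\mathcal X$. The evaluations are exact, and only the final output must be private. An algorithm is *aggregate* if its output distribution depends on $(f,D)$ only through the function $F(\cdot,D)$.

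Full-batch gradient perturbation, output perturbation, objective perturbation and both of our algorithms are aggregate. We use the following facts about $\rho$-zero-concentrated differential privacy (zCDP) and the exponential mechanism.

**Theorem 3.1 ([6, 16]).** Adding $\mathcal N(0,\sigma^2I_p)$ to a query of $\ell_2$-sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP. The zCDP parameters add under adaptive composition, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\Lambda},\delta)$-DP. If a score $S$ on $N$ candidates has sensitivity $\Gamma$, then sampling with probability proportional to $e^{-\beta S}$ is $(2\beta\Gamma,0)$-DP and gives $\mathbb ES\le\min S+\beta^{-1}\ln N$.

Both lower bounds use privacy only through the next lemma.

**Lemma 3.2 (Group Privacy).** Let $k=\lfloor\Lambda/(4\epsilon)\rfloor$. Then $k\ge\Lambda/(8\epsilon)$. If $\mathcal A$ is $(\epsilon,\delta)$-DP and $D,D'$ differ in $k$ entries, then

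$$\Pr[\mathcal A(D)\in S]\le\delta^{-1/4}\Pr[\mathcal A(D')\in S]+\tfrac18 .$$

## 4 Differentially Private ERM by Gradient Perturbation

In this section we analyze the DP-GD method of [21] with projections and decreasing step sizes.

> **Algorithm 1** DP-GD
>
> **Input:** $x_1\in\mathcal C$, $T=\lceil G^2/(\mu R)^2\rceil$, $\sigma^2=128\mu^2R^2T/p$.
>
> 1. For $t=1,\dots,T$, set $x_{t+1}=\Pi_{\mathcal C}\big(x_t-\eta_t(\nabla F(x_t)+\zeta_t)\big)$, where $\eta_t=\frac2{\mu(t+1)}$ and $\zeta_t\sim\mathcal N(0,\sigma^2I_p)$.
> 2. (For Section 4.1) Return $x_\tau$, where $\Pr[\tau=t]=\frac{2t}{T(T+1)}$ for $1\le t\le T$.
> 3. (For Section 4.2) Return $x_{T+1}$.

**Theorem 4.1.** DP-GD is $\frac{\epsilon^2}{64\Lambda}$-zCDP, and hence $(\epsilon,\delta)$-DP. Its gradient complexity is $O(n^3\epsilon^2/(p\Lambda))$.

### 4.1 Weakly strongly convex case

**Theorem 4.2 (Utility guarantee).** On every WSC instance, $\mathbb E[F(x_\tau)]-F^*\le258\,\mu R^2$.

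### 4.2 Restricted secant case

**Theorem 4.3 (Utility guarantee).** On every RSI instance, $d=\operatorname{dist}(x_{T+1},X^*)$ satisfies

$$\mathbb E\exp\Big(\frac{p\,d^2}{1024R^2}\Big)\le e^{2p}.\tag{1}$$

Consequently, $\mathbb E[F(x_{T+1})]-F^*=O(\min\{\kappa\mu R^2,\;GR\})$.

## 5 Lower Bound for Bounded Gradient Complexity

We now show that Theorem 4.3 is optimal among all algorithms with polynomial gradient complexity.

**Theorem 5.1.** Let $\kappa\ge4$, $n\ge p/\epsilon$ and $q=\lceil\ln((Q+1)/\delta)\rceil\le p$. Put $\gamma=\Lambda/q$, and let $\mathcal C=\mathcal X$ be the centered ball of radius $G/(8\mu)$. Suppose that $\mathcal A$ has gradient complexity $Q$ and is $(\epsilon,\delta)$-DP for every $G$-Lipschitz, individually smooth loss. Then there is an individually smooth RSI instance with a unique minimizer on which

$$\mathbb E[F(\mathcal A(D))]-F^*=\Omega\big(\min\{\gamma\kappa\mu R^2,\;\sqrt\gamma\,GR\}\big).$$

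If $\lfloor p/q\rfloor\ge5\kappa$, this holds even when privacy is required only between neighboring RSI instances.

**Remark 5.1.** If $\delta\le1/n$ and $Q\le n^a$, then $\gamma\ge1/(a+2)$. For each fixed $a\geq 3$, Theorems 4.3 and 5.1 thus match up to constants, including the dependence on $\delta$.

## 6 Differentially Private ERM with Unbounded Gradient Complexity

### 6.1 Upper bound by local search

Our second algorithm searches a ball around the output of DP-GD. It releases the linear part of $F$ by the Gaussian mechanism, so the exponential mechanism pays only for the remainder.

> **Algorithm 2** DP-Search
>
> **Input:** $r_0=56R$. Set $\Gamma=4Gr_0/n$ in version (i), and $\Gamma=Lr_0^2/n$ in version (ii).
>
> 1. Run DP-GD and set $\hat x=x_{T+1}$.
> 2. Set $v=\nabla F(\hat x)+\zeta$, where $\zeta\sim\mathcal N(0,(\sigma^2/T)I_p)$.
> 3. Fix an $(r_0/\sqrt\kappa)$-net $N_0$ inside $\{w:\|w\|\le r_0\}$ with $|N_0|\le(3\sqrt\kappa)^p$. Let $N=\Pi_{\mathcal C}(\hat x+N_0)$.
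> 4. For $y\in N$, let $S(y)=F(y)-F(\hat x)-\langle\nabla F(\hat x)-v,\,y-\hat x\rangle$.
> 5. Return $\hat y\in N$ with probability proportional to $\exp(-\epsilon S(\hat y)/(4\Gamma))$.

**Theorem 6.1.** Version (i) of DP-Search is $(\epsilon,\delta)$-DP. Version (ii) is $(\epsilon,\delta)$-DP for every $G$-Lipschitz, individually smooth loss.

**Theorem 6.2 (Utility guarantee).** Let $\kappa\le e^p$. On every RSI instance, the expected excess empirical risk of DP-Search is

$$\text{(i)}\ \ O\Big(\mu R^2\Big(1+\sqrt{\frac p\Lambda}\,\ln(3\kappa)\Big)\Big),
\qquad
\text{(ii)}\ \ O\Big(\mu R^2\Big(1+\frac{\kappa p\ln(3\kappa)}{n\epsilon}\Big)\Big).$$

**Remark 6.1.** For individually smooth losses and $n\epsilon\ge\kappa p\ln(3\kappa)$, version (ii) attains the strongly convex rate. The factor $\kappa$ in Theorem 5.1 is then purely computational. For example, take $\kappa=p^2$ and $p\ge4\Lambda$. Every private algorithm with at most $e^{p/2}$ gradients is worse than DP-Search by a factor $\Omega(p)$, although non-private gradient descent converges linearly on these instances.

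### 6.2 Tight lower bound

**Theorem 6.3.** Let $\kappa\ge2$ and $p\ge C\Lambda$. In each of the following cases there are a ball $\mathcal C$ and a finite universe $\mathcal X$ for which the conclusion below holds.

- (a) $\mathcal A$ is an aggregate $(\epsilon,\delta)$-DP algorithm and $n\ge6p\Lambda/\epsilon$.
- (b) $\mathcal A$ is any $(\epsilon,\delta)$-DP algorithm, even one that knows the loss completely, and $n\ge p^{Cp}/\epsilon$.

There is an RSI instance with a unique minimizer on which

$$\mathbb E[F(\mathcal A(D))]-F^*=\Omega\Big(\frac{G^2}{\mu n^2\epsilon^2}\min\big\{\kappa p\Lambda,\;p^{3/2}\sqrt\Lambda\big\}\Big)
=\Omega\Big(\mu R^2\min\Big\{\kappa,\sqrt{\frac p\Lambda}\Big\}\Big).$$

This holds even when privacy is required only between neighboring RSI instances.

Theorem 4.3 matches this bound up to constants when $\kappa\le\sqrt{p/\Lambda}$. For larger $\kappa\le e^p$, Theorem 6.2(i) matches it up to $\ln(3\kappa)$.

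The proof rests on the following construction. Translating a smooth well of depth 1 and radius $r$ by a unit vector changes its gradient by about $r^{-2}$. We reduce this to $r^{-3}$ by letting the well change shape as it moves. The gain of $r\asymp\sqrt{p/\Lambda}$ is the factor in the theorem.

**Lemma 6.4 (Moving Wells).** Let $r\ge2$ and $\Delta\ge3$ be integers, $K=6400r^2$ and $p\ge CK\ln\Delta$. There exist

- a $\Delta$-regular graph $\mathcal B$ with girth greater than $3K$ and $\Delta^{O(K)}$ vertices,
- vectors $g_{bb'}=-g_{b'b}\in\{\pm p^{-1/2}\}^p$ on its oriented edges, and
- a function $W_b:\mathbb R^p\to[0,1]$ for each vertex $b$,

with the following properties, where $C_0$ is an absolute constant.

1. $W_b(v)=0$ for $\|v\|\le r$, and $W_b(v)=1$ for $\|v\|\ge2r$.
2. $W_b$ is $(C_0/r)$-Lipschitz and $(C_0/r^2)$-smooth on $\mathbb R^p$.
3. $\langle\nabla W_b(v),v-h\rangle\ge0$ for all $v$ and all $\|h\|\le1$.
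4. $\|\nabla W_b(v)-\nabla W_{b'}(v-g_{bb'})\|\le C_0/r^3$ for every edge $bb'$ and all $v$.
5. The sum of the vectors along any path with $K$ edges has norm at least $40r$.

**Remark 6.2.** In case (b) the assumptions force $\delta\gg1/n$, so it should be read with $p,\epsilon,\delta$ fixed and $n\to\infty$. Under $\rho$-zCDP with $\rho\le1/64$ there is no such caveat. Datasets at distance $k$ give output laws with Kullback-Leibler divergence at most $\rho k^2$ [6]. By Pinsker's inequality, the probability bound of Lemma 3.2 then holds for $k=\lfloor1/(8\sqrt\rho)\rfloor$ with $1$ in place of $\delta^{-1/4}$. Our algorithms are $\rho$-zCDP when run with $\Lambda=1$ and $\epsilon=\sqrt\rho$. For $p\ge C$, $2\le\kappa\le e^p$ and all large $n$, the same proofs therefore give the minimax risk

$$\frac{G^2p\,\min\{\kappa,\sqrt p\}}{\mu n^2\rho},$$

up to a factor $O(\ln 3\kappa)$.

## 7 Discussions

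With the constant $\mu$ held fixed, the strongly convex rate ends between weak strong convexity and the restricted secant inequality. In particular, a stable minimizer and a landscape without spurious critical points do not suffice for that rate.

Three gaps remain. First, for algorithms that inspect individual losses, we prove the exponent $3/2$ only for $n\ge p^{Cp}/\epsilon$. We do not know whether they can beat aggregate algorithms at polynomial sample sizes. Second, Theorem 5.1 needs $n\ge p/\epsilon$, and we have no matching algorithm for superpolynomial $Q$. Third, we do not know whether the factor $\ln(3\kappa)$ in Theorem 6.2(i) is necessary.

## References

[1] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.

[2] G. Arzhantseva, E. Guentner, J. Špakula. Coarse non-amenability and coarse embeddings. *Geom. Funct. Anal.*, 2012.

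[3] R. Baraniuk, V. Cevher, M. Duarte, C. Hegde. Model-based compressive sensing. *IEEE Trans. Inf. Theory*, 2010.

[4] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS, 2014.

[5] P. Bickel, Y. Ritov, A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, 2009.

[6] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.

[7] K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.

[8] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[9] C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan. On the complexity of differentially private data release. STOC, 2009.

[10] P. Erdős, H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle*, 1963.

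[11] A. Ganesh, A. Thakurta, J. Upadhyay. Universality of Langevin diffusion for private optimization, with applications to sampling from Rashomon sets. COLT, 2023.

[12] H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. arXiv:1608.04636.

[13] S. Lacoste-Julien, M. Schmidt, F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.

[14] E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268.

[15] A. Lowy, J. Ullman, S. Wright. How to make the gradients small privately. arXiv:2402.11173.

[16] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[17] M. Menart, A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999.

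[18] M. Menart, E. Ullah, R. Arora, R. Bassily, C. Guzmán. Differentially private non-convex optimization under the KL condition with optimal rates. arXiv:2311.13447.

[19] G. Steinke, T. Steinke. Privately estimating black-box statistics. arXiv:2510.00322.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[21] D. Wang, M. Ye, J. Xu. Differentially private empirical risk minimization revisited: faster and more general. NIPS, 2017. arXiv:1802.05251.

[22] R. Willett. Property A and graphs with large girth. *J. Topol. Anal.*, 2011.

[23] H. Zhang, W. Yin. Gradient methods for convex minimization: better rates under weaker conditions. arXiv:1303.4645.

## A Details and proofs

### A.1 Proof of Lemma 3.2

Since $\Lambda\ge\ln64>4$, we have $\Lambda/(4\epsilon)\ge1$, which gives the bound on $k$. Applying the definition $k$ times gives the multiplier $e^{k\epsilon}\le\delta^{-1/4}$ and the additive term

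$$\delta\,\frac{e^{k\epsilon}-1}{e^\epsilon-1}\le\frac{\delta^{3/4}}\epsilon\le\frac18 .\qquad∎$$

### A.2 Proof of Theorems 4.1 and 6.1

Each full gradient has sensitivity $2G/n$. The $T$ steps are therefore $\rho$-zCDP with $\rho=2G^2T/(n^2\sigma^2)=\epsilon^2/(64\Lambda)$, and they use $nT$ gradients.

In DP-Search, releasing $v$ costs another $\rho$, and $2\rho$-zCDP implies $(\epsilon/2,\delta)$-DP. Given $(\hat x,v)$, the score depends on the data only through the average of

$$f(y,z_i)-f(\hat x,z_i)-\langle\nabla f(\hat x,z_i),y-\hat x\rangle .$$

Since $\|y-\hat x\|\le r_0$, each term has absolute value at most $2Gr_0$. For an individually smooth loss it is also at most $Lr_0^2/2$. So the score has sensitivity $\Gamma$ and the last step is $(\epsilon/2,0)$-DP. Composition finishes the proof. ∎

### A.3 Proof of Theorem 4.2

Let $d_t=\operatorname{dist}(x_t,X^*)$ and $M^2=G^2+p\sigma^2\le129\mu^2R^2T$. Projection is nonexpansive, so

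$$\mathbb E[d_{t+1}^2\mid x_t]\le d_t^2-2\eta_t\langle\nabla F(x_t),x_t-\bar x_t\rangle+\eta_t^2M^2 .$$

Insert WSC and multiply by $t/(2\eta_t)$:

$$t\,\mathbb E[F(x_t)-F^*]\le\frac\mu4\Big(t(t-1)\mathbb Ed_t^2-t(t+1)\mathbb Ed_{t+1}^2\Big)+\frac{M^2}\mu .$$

Summing over $t$ gives $\mathbb E[F(x_\tau)]-F^*\le2M^2/(\mu(T+1))\le258\mu R^2$. ∎

### A.4 Proof of Theorem 4.3

Let $w=x_t-\eta_t\nabla F(x_t)-\bar x_t$. Then $d_{t+1}\le\|w-\eta_t\zeta_t\|$, and RSI gives

$$\|w\|^2\le\frac{(t-3)_+}{t+1}d_t^2+\eta_t^2G^2 .$$

Put $a_t=\mu^2t(t-1)/(8\sigma^2T)$ and

$$\lambda_t=2a_{t+1}\eta_t^2\sigma^2=\frac t{(t+1)T}\le\min\Big\{\frac1{t+1},\frac1T\Big\}.$$

The Gaussian moment generating function gives

$$\mathbb E\big[e^{a_{t+1}d_{t+1}^2}\mid x_t\big]\le(1-\lambda_t)^{-p/2}\exp\Big(\frac{a_{t+1}\|w\|^2}{1-\lambda_t}\Big).$$

The prefactor is at most $e^{p\lambda_t}\le e^{p/T}$. In the exponent, the coefficient of $d_t^2$ is at most $\mu^2(t+1)(t-3)_+/(8\sigma^2T)\le a_t$. The remaining term is at most $\lambda_tG^2/\sigma^2\le p/T$. Hence

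$$\mathbb Ee^{a_{t+1}d_{t+1}^2}\le e^{2p/T}\,\mathbb Ee^{a_td_t^2}.$$

Since $a_1=0$ and $a_{T+1}\ge p/(1024R^2)$, this proves (1). By Jensen's inequality, $\mathbb Ed^2\le2048R^2$. Finally, $F(x_{T+1})-F^*\le\min\{Ld^2/2,\,Gd\}$. ∎

### A.5 Proof of Theorem 5.1

**The instance.** Take $k$ from Lemma 3.2 and set

$$m=\lfloor p/q\rfloor,\quad B=\frac G{8\mu},\quad a=\frac{kB}n,\quad \varrho=\frac ae,\quad h=\min\Big\{\frac{L\varrho^2}{40},\frac{G\varrho}{6\sqrt m}\Big\}.$$

Split the first $mq$ coordinates of $x$ into blocks $x^1,\dots,x^m\in\mathbb R^q$. Draw $\xi_1,\dots,\xi_m$ independently and uniformly from the unit ball of $\mathbb R^q$.

For each $j$, the dataset $D$ contains $k$ copies of the vector that equals $B\xi_j$ in block $j$ and zero elsewhere. All other records are zero. This is possible because $mk\le p/(4\epsilon)\le n$. The mean $c\in\mathcal C$ of $D$ has blocks $c^j=a\xi_j$. Define

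$$\psi(w)=1-\Big(1-\frac{\|w\|^2}{\varrho^2}\Big)_+^2,\qquad Z(x)=\sum_{j=1}^m\psi(x^j-c^j),$$

$$V(x)=\frac hm\Big(Z(x)-\frac m4\Big)_+^2,\qquad f(x,z)=\mu\|x-z\|^2+V(x).$$

We have $0\le\psi(w)\le\min\{1,2\|w\|^2/\varrho^2\}$. The gradient $\nabla\psi(w)$ is a nonnegative multiple of $w$, has norm at most $2/\varrho$, and is $(8/\varrho^2)$-Lipschitz. Also

$$\nabla V=\frac{2h}m\Big(Z-\frac m4\Big)_+\nabla Z,$$

where the scalar factor is at most $3h/2$. It follows that $V$ is $(3h\sqrt m/\varrho)$-Lipschitz and $(20h/\varrho^2)$-smooth. Thus $f$ is $G$-Lipschitz and individually smooth on $\mathcal C$.

Up to a constant, $F(x)=\mu\|x-c\|^2+V(x)$. Moreover $V$ vanishes near $c$, and $\langle\nabla V(x),x-c\rangle\ge0$. So this is an RSI instance with unique minimizer $c$, and $F-F^*\ge V$.

**Each well is usually missed.** Say that $x$ *hits* $j$ if $\|x^j-c^j\|<\varrho$. Let $D^j$ be $D$ with its $j$th group of $k$ records replaced by zeros. Let $f^j$ be $f$ with the $j$th summand of $Z$ replaced by $1$.

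Fix the coins of $\mathcal A$ and all $\xi_l$ with $l\ne j$. The run on $(f^j,D^j)$ does not depend on $\xi_j$. By comparing volumes, each of its queries, and its output, hits $j$ with probability at most $e^{-q}$. If none hits $j$, the run on $(f,D^j)$ is identical. So the output on $(f,D^j)$ hits $j$ with probability at most $(Q+1)e^{-q}\le\delta$.

Apply Lemma 3.2 for each fixed $\xi$ and average. The output on $(f,D)$ hits $j$ with probability at most $\delta^{3/4}+1/8\le1/4$. Hence $\mathbb EZ\ge3m/4$ at the output, and Jensen's inequality gives

$$\mathbb EV\ge\frac{hm}4=\min\Big\{\frac{Lm\varrho^2}{160},\frac{G\sqrt m\,\varrho}{24}\Big\}.$$

Since $m\ge p/(2q)$ and $k\ge\Lambda/(8\epsilon)$, we have $m\varrho^2=\Omega(\gamma R^2)$. Some choice of $\xi$ therefore gives the claimed bound.

**Privacy only between RSI instances.** Let $m\ge5\kappa$, so $m\geq 20$. We check that every dataset between $D$ and $D^j$ gives an RSI instance. Its mean $c'$ differs from $c$ only in block $j$, and by at most $a$. Since $Z(c')\le1<m/4$, the point $c'$ is the unique minimizer and is stationary. It suffices to show

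$$\langle\nabla V(x),x-c'\rangle\ge-\mu\|x-c'\|^2 .$$

This is clear if $Z(x)\le m/4$. Otherwise the blocks other than $j$ contribute at least $m/4-1\ge m/8$ to $Z(x)$, so $\|x-c'\|^2\ge m\varrho^2/16$. Their contribution to the inner product is nonnegative. Block $j$ contributes at least

$$-\frac{3h}2\cdot\frac2\varrho\,(\varrho+a)\ge-12h\ge-\frac{\mu m\varrho^2}{16}.\qquad∎$$

### A.6 Proof of Theorem 6.2

Let $d=\operatorname{dist}(\hat x,X^*)$. Move from $\hat x$ toward its projection onto $X^*$ for a distance $\min\{d,r_0\}$. The resulting point lies in $\mathcal C$ and is within $r_0/\sqrt\kappa$ of $N$. By smoothness,

$$\min_NF-F^*\le\frac L2\Big(\frac{r_0}{\sqrt\kappa}+(d-r_0)_+\Big)^2\le\mu r_0^2+L(d^2-r_0^2)_+ .$$

Since $r_0^2\ge3\cdot1024R^2$, inequality (1) gives $\Pr[d^2>r_0^2+t]\le e^{-p-pt/(1024R^2)}$. Hence

$$L\,\mathbb E(d^2-r_0^2)_+\le1024LR^2e^{-p}\le1024\mu R^2 .$$

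Now $S(y)=F(y)-F(\hat x)+\langle\zeta,y-\hat x\rangle$ and $\mathbb E\|\zeta\|\le\sqrt{128}\,\mu R$. By Theorem 3.1,

$$\mathbb EF(\hat y)\le\mathbb E\min_NF+2r_0\mathbb E\|\zeta\|+\frac{4\Gamma p\ln(3\sqrt\kappa)}\epsilon
\le F^*+O\Big(\mu R^2+\frac{\Gamma p\ln(3\kappa)}\epsilon\Big).$$

Substituting the two values of $\Gamma$ proves the theorem. ∎

### A.7 Proof of Lemma 6.4

**Step 1: the graph and its vectors.** By [10], there is a $\Delta$-regular graph $\mathcal B$ with girth greater than $3K$ and at most $4\Delta^{3K+1}$ vertices. Choose its edge vectors independently and uniformly from $\{\pm p^{-1/2}\}^p$, reversing the sign with the orientation.

Let $\mathcal T$ be a rooted subtree with $|\mathcal T|\le3K$ edges. Orient each edge $e=(e^-,e^+)$ away from the root. Let $x_w$ be the sum of the vectors along the path from the root to $w$, and put $\beta_e=\|x_{e^+}\|^2-\|x_{e^-}\|^2$. We require, for every such $\mathcal T$,

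$$\tfrac12\|\theta\|\le\Big\|\sum_{e\in\mathcal T}\theta_eg_e\Big\|\le2\|\theta\|\quad\text{for all }\theta\in\mathbb R^{\mathcal T},\tag{2}$$

$$\sum_{e\in\mathcal T}\beta_e\ge\tfrac12|\mathcal T| .\tag{3}$$

A $p\times j$ matrix of independent signs has all its singular values within $O(\sqrt j+t)$ of $\sqrt p$, except with probability $2e^{-t^2}$ [20, Theorem 4.6.1]. So (2) fails for a fixed $\mathcal T$ with probability $e^{-\Omega(p)}$.

The left side of (3) equals $\sum_{e,e'}A_{ee'}\langle g_e,g_{e'}\rangle$. Here $A_{ee'}=1$ if $e=e'$ or one edge is an ancestor of the other, and $A_{ee'}=0$ otherwise. This is a quadratic form in independent signs with mean $|\mathcal T|$. Its matrix $M=p^{-1}A\otimes I_p$ satisfies $\|M\|_F^2\le|\mathcal T|^2/p$ and $\|M\|_{\rm op}\le|\mathcal T|/p$. The Hanson-Wright inequality [20, Theorem 6.2.1] bounds the probability of a deviation $t$ by

$$2\exp\big(-\Omega(\min\{t^2/\|M\|_F^2,\;t/\|M\|_{\rm op}\})\big).$$

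So (3) also fails with probability $e^{-\Omega(p)}$.

Each rooted subtree is traced by a walk of length at most $6K$, so there are $\Delta^{O(K)}$ of them. Since $p\ge CK\ln\Delta$, some choice of vectors satisfies (2) and (3) for all of them. Fix this choice. Property 5 follows from (2).

**Step 2: a potential.** Fix $b$. Its ball of radius $K$ in the graph distance $d(\cdot,\cdot)$ is a tree, which we root at $b$. For a probability measure $\nu$ on the vertices of this tree, let $\theta_e$ be the mass of the subtree rooted at $e^+$. Put $s=r^2/(2\cdot320^2)$ and

$$J_b(\nu,v)=\int\Big(\|v-x_w\|^2+\frac{d(b,w)^2}s\Big)d\nu(w)-\frac14\sum_e\theta_e(1-\theta_e),
\qquad\Phi_b(v)=\min_\nu J_b(\nu,v).$$

With $d_e=d(b,e^+)$, telescoping along paths gives

$$J_b(\nu,v)=\|v\|^2+\sum_e\theta_e\Big(\beta_e-2\langle v,g_e\rangle+\frac{2d_e-1}s-\frac14\Big)+\frac14\|\theta\|^2 .$$

The map $\nu\mapsto\theta$ is affine and injective. So the minimizer $\nu$ is unique, and every feasible $\nu'$ satisfies

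$$J_b(\nu',v)\ge J_b(\nu,v)+\tfrac14\|\theta'-\theta\|^2 .\tag{4}$$

By Danskin's theorem, $\Phi_b$ is differentiable, with

$$\nabla\Phi_b(v)=2(v-x_\nu),\qquad x_\nu=\int x_w\,d\nu(w)=\sum_e\theta_eg_e .\tag{5}$$

**Step 3: the minimizer lives on a small tree.** Let $\|v\|\le5r$. Take $w\in\operatorname{supp}\nu$, and let $P$ be the path from any ancestor of $w$ down to $w$. Moving a little mass from $w$ to that ancestor cannot decrease $J_b$. Differentiating and dropping the nonnegative terms $\theta_e/2$, we get

$$\sum_{e\in P}\Big(\beta_e-\frac14+\frac{2d_e-1}s\Big)\le2\Big\langle v,\sum_{e\in P}g_e\Big\rangle .\tag{6}$$

First take the whole path from $b$, of length $j=d(b,w)$. By (3), $\|x_w\|^2\ge j/2$. So (6) gives

$$j^2/s\le2\langle v,x_w\rangle-\tfrac12\|x_w\|^2\le2\|v\|^2 .$$

Together with (2), this yields

$$d(b,w)\le r^2/64\quad\text{and}\quad\|x_w\|\le r/4\qquad\text{for all }w\in\operatorname{supp}\nu .\tag{7}$$

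Next let $\mathcal T_\nu$ be the union of the paths from $b$ to $\operatorname{supp}\nu$. Build it by attaching one support vertex at a time. Each attachment adds a path of at most $K$ new edges, and (6) applies to that path. If the current tree $\mathcal T$ has at most $2K$ edges, sum (6) over its attached paths and use (2) and (3):

$$\tfrac14|\mathcal T|\le4\|v\|\sqrt{|\mathcal T|},\qquad\text{so}\qquad|\mathcal T|\le256\|v\|^2\le K .$$

By induction over the attachments,

$$|\mathcal T_\nu|\le K .\tag{8}$$

Finally, the choice $\nu=\delta_b$ gives $\Phi_b(v)\le\|v\|^2$. For a lower bound, use $\sum_e\theta_e=\int d(b,w)\,d\nu$, the inequality $\|x_w\|^2\ge d(b,w)/2$, and (7). This gives

$$\|v\|^2-\tfrac r2\|v\|\le\Phi_b(v)\le\|v\|^2 .\tag{9}$$

**Step 4: dependence on $v$.** Let $\nu,\nu'$ be the minimizers at two points $v,v'$ of norm at most $5r$. By (8), $\theta-\theta'$ is supported on a tree with at most $2K$ edges. Add (4) for the two problems and use (2):

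$$\tfrac12\|\theta-\theta'\|^2\le2\langle v-v',x_\nu-x_{\nu'}\rangle\le4\|v-v'\|\,\|\theta-\theta'\| .$$

Thus $\|x_\nu-x_{\nu'}\|\le16\|v-v'\|$. By (5) and (7), on the ball of radius $5r$ the function $\Phi_b$ is $34$-smooth and $\|\nabla\Phi_b\|\le11r$.

**Step 5: dependence on $b$.** Let $b'$ be adjacent to $b$, let $\|v\|\le3r$, and put $v'=v-g_{bb'}$. Let $\nu,\nu'$ minimize $J_b(\cdot,v)$ and $J_{b'}(\cdot,v')$. By (7), each is feasible for both problems.

Changing the root from $b$ to $b'$ replaces $x_w$ by $x_w-g_{bb'}$, so the vectors $v-x_w$ are the same in both problems. The products $\theta_e(1-\theta_e)$ are also the same, since only the edge $bb'$ is reversed. On measures feasible for both problems we therefore have

$$J_b(\cdot,v)-J_{b'}(\cdot,v')=\frac1s\int\chi\,d(\cdot),\qquad\chi(w)=d(b,w)^2-d(b',w)^2 .$$

On the intersection of the two balls, $|\chi|\le2K+1$, and $\chi$ changes by exactly $2$ along each edge. The first fact gives

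$$|\Phi_b(v)-\Phi_{b'}(v')|\le(2K+1)/s=O(1).\tag{10}$$

Write both $\theta$ and $\theta'$ in the orientation from $b$. The norm of their difference does not depend on this choice. By (8), the difference is supported on the tree $\mathcal T_\nu\cup\mathcal T_{\nu'}\cup\{bb'\}$, which has at most $3K$ edges. Adding (4) for the two problems gives

$$\tfrac12\|\theta-\theta'\|^2\le\frac1s\int\chi\,d(\nu'-\nu)\le\frac2s\|\theta-\theta'\|_1\le\frac{2\sqrt{3K}}s\|\theta-\theta'\| .$$

By (5) and (2),

$$\|\nabla\Phi_b(v)-\nabla\Phi_{b'}(v')\|\le4\|\theta-\theta'\|\le\frac{16\sqrt{3K}}s=O(1/r).\tag{11}$$

**Step 6: the wells.** Fix a nondecreasing $C^2$ function $\varphi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $W_b(v)=\varphi(\Phi_b(v)/r^2)$ for $\|v\|\le5r$, and $W_b(v)=1$ elsewhere.

Property 1 follows from (9). In particular, the two definitions agree on the shell $2r\le\|v\|\le5r$. Inside the ball,

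$$\nabla W_b=r^{-2}\varphi'(\Phi_b/r^2)\,\nabla\Phi_b ,$$

so Step 4 gives Property 2.

If $\nabla W_b(v)\ne0$, then $\|v\|>r$ and the gradient is a positive multiple of $v-x_\nu$. For $\|h\|\le1\le r/2$, inequality (7) gives $\|v-x_\nu\|\ge3r/4\ge\|x_\nu-h\|$. Hence $\langle v-x_\nu,v-h\rangle\ge0$, which is Property 3.

For $\|v\|\le3r$, (10) and (11) bound the difference in Property 4 by

$$O(r^{-4})\cdot11r+O(r^{-2})\cdot O(1/r)=O(r^{-3}).$$

For $\|v\|>3r$, both gradients vanish. ∎

### A.8 Proof of Theorem 6.3

**Step 1: a graph of objectives.** Take $k$ from Lemma 3.2 and $\Delta=\lceil16\delta^{-1/4}\rceil$. Since $\ln\Delta=O(\Lambda)$ and $p\ge C\Lambda$, Lemma 6.4 applies with an integer $r\ge2$ of order $\sqrt{p/\Lambda}$.

Consider the pairs $u=(b,c)$, where $b$ is a vertex of $\mathcal B$ and $c\in p^{-1/2}\{1,\dots,20p\}^p$. Write $c_u=c$, so that $\|c_u\|\le20p$. For each edge $bb'$, join $(b,c)$ to $(b',c+g_{bb'})$ if the latter is also such a pair.

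A given move leaves the grid for at most a $1/20$ fraction of the points $c$. So some connected component $\mathcal G$ has average degree at least $0.95\Delta$. It has $E=p^{O(p)}$ edges.

Put

$$H=\frac{\min\{\kappa r^2,r^3\}}{2C_0},\qquad\ell=\frac{kG}{4\mu n},$$

and let $\mathcal C$ be the centered ball of radius $21p\ell$. Writing $x=\ell y$, define

$$F_u(x)=\mu\ell^2\Big(\tfrac12\|y-c\|^2+HW_b(y-c)\Big).$$

By Property 2, $F_u$ has smoothness at most $\mu(1+\kappa/2)\le L$. On $\mathcal C$ its gradient has norm at most $\mu\ell(41p+r^2/2)\le G/2$, because $r^2\le p$ and $n\ge21pk$. By Property 4, adjacent $u,u'$ satisfy

$$\frac nk\|\nabla F_u-\nabla F_{u'}\|\le\frac nk\cdot2\mu\ell=\frac G2 .\tag{12}$$

For adjacent $u,u'$ and $\alpha\in[0,1]$, the point $(1-\alpha)c_u+\alpha c_{u'}$ is within distance $1$ of both centers. By Properties 1 and 3, $(1-\alpha)F_u+\alpha F_{u'}$ therefore satisfies RSI, with this point (times $\ell$) as its unique minimizer. Also

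$$F_u(\ell y)-F_u^*\ge\mu\ell^2H\qquad\text{whenever }\|y-c_u\|\ge2r .\tag{13}$$

**Step 2: realization by datasets.** We construct a finite graph $\mathcal H$ and a map $\mathcal H\to\mathcal G$ that sends distinct edges at a vertex to distinct edges. The graph $\mathcal H$ will have average degree at least $0.9\Delta$. Each vertex $u$ of $\mathcal H$ inherits $F_u$ and $c_u$, and carries an instance with empirical risk $F_u$. If $P_u$ is the law of $\mathcal A(D)/\ell$ on this instance, we will have

$$P_u(S)\le\delta^{-1/4}P_{u'}(S)+\tfrac18\qquad\text{for adjacent }u,u'\text{ and all }S.\tag{14}$$

*Case (a).* Take $\mathcal H=\mathcal G$ and $\mathcal X=\{0,1\}$. Since $\mathcal A$ is aggregate, $P_u$ does not depend on which instance realizes $F_u$. For an edge $uu'$, use

$$f(\cdot,0)=F_u,\qquad f(\cdot,1)=F_u+\frac nk(F_{u'}-F_u).$$

This loss is $G$-Lipschitz by (12). The all-zero dataset has risk $F_u$, and changing $k$ records to $1$ gives risk $F_{u'}$. Lemma 3.2 yields (14).

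*Case (b).* Here a single loss must serve all vertices. Fix a vertex $u_0$ of $\mathcal G$. The universe consists of a null record with loss $F_{u_0}$ and, for each oriented edge $uu'$ of $\mathcal G$, a record with loss

$$F_{u_0}+\frac nk(F_{u'}-F_u).$$

All these losses are $G$-Lipschitz by (12).

Fix a spanning tree of $\mathcal G$ and a reference orientation of the edges. Given a vertex $u$ and values in $\{1,\dots,20\}$ on the non-tree edges, there is exactly one integer flow $\Psi$ of net value one from $u_0$ to $u$ with those values. (For $u=u_0$ it is a circulation.) It is the tree path from $u_0$ to $u$ plus a combination of fundamental cycles, so $|\Psi_e|\le1+20E$. These flows are the vertices of $\mathcal H$, and $\Psi$ is mapped to $u$.

Join two flows if one is obtained from the other by sending one more unit from its endpoint $u$ along an edge $uu'$. A given such move leaves the family for at most a $1/20$ fraction of the flows ending at $u$. So the average degree of $\mathcal H$ is at least $0.95^2\Delta\ge0.9\Delta$.

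Reserve $k(1+20E)$ dataset positions for each edge $e$ of $\mathcal G$. This is possible because $n\ge p^{Cp}/\epsilon$. Fill the first $k|\Psi_e|$ of them with the record of $e$, oriented in the direction of the flow. Fill all other positions with the null record. The empirical risk telescopes to $F_u$. Adjacent flows give datasets that differ in $k$ positions, so Lemma 3.2 yields (14).

In both cases, the intermediate datasets in Lemma 3.2 have risks $(1-\alpha)F_u+\alpha F_{u'}$. Thus privacy was used only between RSI instances.

**Step 3: counting.** For $y\in\mathbb R^p$, let $U_y$ be the subgraph of $\mathcal H$ induced by $\{u:\|y-c_u\|\le3r\}$.

We claim that $U_y$ is a forest. A cycle in it would map to a non-backtracking closed walk in $\mathcal B$. By the girth bound, this walk has more than $K$ edges, and its first $K$ edges form a path. By Property 5, two centers on the cycle would be at least $40r$ apart. But any two centers in $U_y$ are at most $6r$ apart.

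Order the vertices of $\mathcal H$, and orient each component of $U_y$ toward its first vertex. Every vertex then has at most one outgoing edge. Let $S_{uu'}$ be the Borel set of those $y$ for which the edge $uu'$ lies in $U_y$ and points from $u$ to $u'$. For each $u$,

$$\sum_{u'\sim u}P_u(S_{uu'})\le1 .$$

Put $\pi_u=P_u(\|y-c_u\|<2r)$. On this event, every edge at $u$ lies in $U_y$. By (14),

$$\deg(u)\,\pi_u\le\sum_{u'\sim u}\big(P_u(S_{uu'})+P_u(S_{u'u})\big)
\le\sum_{u'\sim u}\Big(P_u(S_{uu'})+\delta^{-1/4}P_{u'}(S_{u'u})+\frac18\Big).$$

Average over $u$ and divide by $\Delta$. The degrees are at most $\Delta$ and average at least $0.9\Delta$, so

$$\operatorname*{avg}_u\pi_u\le0.1+\frac{1+\delta^{-1/4}}\Delta+\frac18<\frac12 .$$

Some $u$ thus has $\pi_u<1/2$. By (13), the expected excess empirical risk on its instance is at least

$$\frac{\mu\ell^2H}2=\Omega\Big(\frac{k^2G^2}{\mu n^2}\,r^2\min\{\kappa,r\}\Big)=\Omega\Big(\mu R^2\min\Big\{\kappa,\sqrt{\frac p\Lambda}\Big\}\Big).\qquad∎$$
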